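# On student-teacher lags in distillation: how little does it take to prove the exaggerated bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent fits the top eigendirections of the data before the bottom ones. Nagarajan, Menon, Bhojanapalli, Mobahi and Kumar proved that self-distillation strengthens this preference in linear regression: when student and teacher agree along one eigendirection, the student is strictly behind along every lower one. Their proof reduces the claim to an inequality between fractional powers, which is also known in reliability theory as a consequence of concavity. We give a proof that needs neither the reduction nor concavity. We measure how far each model lags behind the weights being distilled. Agreement then says that two integrals are equal, and lowering the eigenvalue raises one integrand while lowering the other. The same argument extends the theorem to discrete gradient descent with a varying learning rate.

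## 1 Introduction

Knowledge distillation [1, 2] fits a "student" model to the outputs of a trained "teacher". The student often fails to reproduce those outputs [3], and it can generalize better than the teacher even when the two have the same architecture [4].

Nagarajan et al. [5] trace both effects to an exaggeration of the implicit bias of gradient descent (GD). Their main theorem (Theorem 4.1 of [5], stated formally as Theorem B.1 there) concerns gradient flow for linear regression. Pause the teacher and the student at times when their weights agree along some eigendirection. Then the student's weight is smaller in magnitude along each direction of smaller eigenvalue.

How much work does this comparison require? Our answer is that, once the flows are solved, it requires one subtraction and the fact that the exponential function is increasing. Our contributions are:

(i) **A proof by monotonicity.** We prove the full theorem by comparing two integrands at two eigenvalues. The idea is in §3. The complete proof is a short paragraph in §B.1 and invokes no lemma or outside result.

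(ii) **Finite and varying learning rates.** With sums in place of integrals, the proof covers discrete GD under any shared schedule of steps that do not overshoot (§3.1, §B.2).

### 1.1 Steps that the proof removes

Let $T$ be the time at which the teacher is distilled. Suppose the teacher at time $t$ agrees with the student at time $s$ along an eigenvalue $\lambda$, and let $\mu<\lambda$ be a lower eigenvalue. After solving the flows, the proof in [5] takes four steps:

1. It rewrites the lower direction in terms of the upper one, using $a=e^{-\lambda s}$, $b=e^{-\lambda T}$ and $\kappa=\mu/\lambda$.
2. It eliminates $t$ through the agreement condition.
3. It expands and regroups the claim into
$$
(a+b-ab)^\kappa+(ab)^\kappa<a^\kappa+b^\kappa. \tag{1}
$$
4. It proves (1) from the shape of the auxiliary function $x\mapsto x^\kappa+(a+b-x)^\kappa$.

The simplest earlier route that we know replaces step 4 by a concavity argument from reliability theory (§4), and still needs steps 1–3. Our proof has no change of variables, leaves $t$ in place, and never forms (1). From [5] we keep the closed-form solutions, which we rederive, and the observation that $s$ and $T$ may be exchanged.

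## 2 Background and Notation

Let $\mathbf X\in\mathbb R^{n\times p}$ be the inputs and $\mathbf y\in\mathbb R^n$ the labels. The *teacher* $\boldsymbol\beta$ runs gradient flow on $\frac12\|\mathbf X\boldsymbol\beta-\mathbf y\|^2$. For a fixed $T>0$, the *student* $\tilde{\boldsymbol\beta}$ runs gradient flow on the same loss with labels $\mathbf X\boldsymbol\beta(T)$. Both start at zero and satisfy
$$
\boldsymbol\beta'=\mathbf X^\top(\mathbf y-\mathbf X\boldsymbol\beta),
\qquad
\tilde{\boldsymbol\beta}'=\mathbf X^\top\mathbf X\,\big(\boldsymbol\beta(T)-\tilde{\boldsymbol\beta}\big). \tag{2}
$$
We write $t$ for the teacher's time and $s$ for the student's. Our $s$ and $T$ are called $\tilde t$ and $T^{\mathsf{te}}$ in [5].

The *eigendirections* $\mathbf v_k\in\mathbb R^p$ are orthonormal eigenvectors of $\mathbf X^\top\mathbf X$ with eigenvalues $\lambda_k>0$. These are also the positive eigenvalues of the Gram matrix $\mathbf X\mathbf X^\top$. We do not need the assumptions of [5] that $p>n$ and that the Gram matrix is invertible. Put
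$$
\beta_k=\mathbf v_k^\top\boldsymbol\beta,\qquad
\tilde\beta_k=\mathbf v_k^\top\tilde{\boldsymbol\beta},\qquad
c_k=\mathbf v_k^\top\mathbf X^\top\mathbf y .
$$
If $c_k=0$, neither model ever moves along $\mathbf v_k$, so we compare only directions with $c_k\neq0$. This restriction is implicit in [5], and the theorem fails without it (§A).

## 3 Comparing two lags reveals the exaggerated bias

Along $\mathbf v_k$, the equations (2) read $\beta_k'=c_k-\lambda_k\beta_k$ and $\tilde\beta_k'=\lambda_k(\beta_k(T)-\tilde\beta_k)$. Their solutions from zero are
$$
\beta_k(t)=c_k\int_0^t e^{-\lambda_k u}\,du,
\qquad
\tilde\beta_k(s)=\big(1-e^{-\lambda_k s}\big)\,\beta_k(T). \tag{3}
$$
It pays to leave the integral unevaluated.

The teacher passes through $\beta_k(T)$, and the student converges to it. Define the *lag* of either model to be $\beta_k(T)$ minus its current weight. The gap between the models is the difference of their lags:
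$$
\beta_k(t)-\tilde\beta_k(s)
=\underbrace{e^{-\lambda_k s}\beta_k(T)}_{\text{student's lag}}
-\underbrace{\big(\beta_k(T)-\beta_k(t)\big)}_{\text{teacher's lag}}. \tag{4}
$$

**Theorem 3.1** (Nagarajan et al. [5]; informal, with the precise statement and our proof in §B.1). *If the teacher at time $t$ and the student at time $s$ have equal weights along one eigendirection, then along each direction of smaller eigenvalue the student's weight is strictly smaller in magnitude.*

To see why, measure both lags in units of $c_ke^{-\lambda_k s}$. The student's lag is then an integral of $e^{-\lambda_k u}$, and the teacher's is an integral of $e^{\lambda_k(s-u)}$. By symmetry we can arrange that $u\le s$ throughout. The two exponents then have opposite signs, so lowering the eigenvalue increases the student's lag and decreases the teacher's.

**Connection to prior proofs.** With $a,b,\kappa$ as in §1.1, the two lags along the lower direction are proportional to $a^\kappa-(ab)^\kappa$ and $(a+b-ab)^\kappa-b^\kappa$. In that form, comparing them calls for a fact about the function $x^\kappa$. Written as integrals over training time, they can be compared by inspection.

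### 3.1 The same comparison for discrete gradient descent

The reduction to (1) rests on the identity $e^{-\mu u}=(e^{-\lambda u})^\kappa$, with one exponent $\kappa$ serving for all times $u$. For GD with steps $\eta_i$, the factor $e^{-\lambda u}$ becomes $\prod_{i<u}(1-\eta_i\lambda)$. When the steps vary, there is in general no such exponent.

The comparison of lags is unaffected. It needs only that each factor $1-\eta_i\lambda$ is positive and decreasing in $\lambda$. Theorem B.2 gives the result. Since discrete iterates may never agree exactly, it assumes only that the student is not ahead along the upper direction.

## 4 Relation to Existing Work

**Spectral theories of distillation.** Theorem 3.1, its setting and the product formula in (3) are due to Nagarajan et al. [5]. They build on Mobahi et al. [6], who showed that self-distillation amplifies explicit regularization, and on Dong et al. [7], who related distillation to early stopping. Later work on linear models studies the risk of distilled estimators [8, 9, 10] and the speed of their optimization [11]. We know of no simpler proof of the matched-time comparison in that literature.

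**Reliability theory.** The scalar inequality behind the theorem is much older than its use in distillation. As a function of $\lambda$, the product $(1-e^{-\lambda s})(1-e^{-\lambda T})$ is the lifetime distribution of two independent exponential components in parallel. The non-strict form of (1) says that this distribution has an increasing failure rate average, a special case of the closure theorem of Birnbaum, Esary and Marshall [12].

The textbook argument [13, 14] specializes as follows. The intervals $[ab,a]$ and $[b,a+b-ab]$ have equal length, and the first starts further left, so the strictly concave function $x^\kappa$ increases more over the first. This argument, preceded by steps 1–3, is the benchmark of §1.1.

**Rules of signs.** Another route is to count zeros. An exponential sum has at most as many real zeros as there are sign changes in its coefficients, ordered by exponent [15]. Arab et al. [16] use this rule to compare parallel systems. Applying it here requires the rule itself, an ordering of four exponents, and a determination of the sign between the zeros.

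We do not use the rule, but we borrow a classical device from its proof: multiplying by an exponential so that a function with one sign change in its coefficients becomes monotone. Norstrøm's criterion for a unique internal rate of return [17] is a related one-sign-change argument. What we add is the observation that the lags in (4) already have the form this device needs.

## 5 Discussion and Future Work

Two points may be useful beyond this theorem:

1. *The distilled weights are a convenient reference point.* Measured from there, the student's error is a single decay factor times its target, and the teacher's is a piece of its own trajectory.
2. *The exaggerated bias does not depend on exact exponential decay.* It persists under varying finite steps, for the same reason.

It would be interesting to determine which pairs of *different* teacher and student schedules preserve the conclusion. The scope of our results is set out in §A.

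## References

[1] C. Buciluǎ, R. Caruana and A. Niculescu-Mizil. Model compression. *KDD*, 2006.

[2] G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

[3] S. Stanton, P. Izmailov, P. Kirichenko, A. A. Alemi and A. G. Wilson. Does knowledge distillation really work? *NeurIPS*, 2021.

[4] T. Furlanello, Z. C. Lipton, M. Tschannen, L. Itti and A. Anandkumar. Born-again neural networks. *ICML*, 2018.

[5] V. Nagarajan, A. K. Menon, S. Bhojanapalli, H. Mobahi and S. Kumar. On student-teacher deviations in distillation: does it pay to disobey? *NeurIPS*, 2023. arXiv:2301.12923.

[6] H. Mobahi, M. Farajtabar and P. L. Bartlett. Self-distillation amplifies regularization in Hilbert space. *NeurIPS*, 2020.

[7] B. Dong, J. Hou, Y. Lu and Z. Zhang. Distillation ≈ early stopping? Harvesting dark knowledge utilizing anisotropic information retrieval for overparameterized neural network. Preprint, 2019.

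[8] D. Pareek, S. S. Du and S. Oh. Understanding the gains from repeated self-distillation. arXiv:2407.04600, 2024.

[9] R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.

[10] W. Wu, F. Zhang, H. Zhang and C. Fang. What makes a strong model? A unified spectral analysis of knowledge transfer over high-dimensional linear regression. arXiv:2606.01292, 2026.

[11] A. Xie, L. Schmidt and J. Duchi. Two mathematical models of knowledge distillation. arXiv:2611.17230, 2026.

[12] Z. W. Birnbaum, J. D. Esary and A. W. Marshall. A stochastic characterization of wear-out for components and systems. *Ann. Math. Statist.* 37(4):816–825, 1966.

[13] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[14] S. M. Ross. *Introduction to Probability Models*, chapter "Reliability Theory". Academic Press.

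[15] E. Laguerre. Mémoire sur la théorie des équations numériques. *J. Math. Pures Appl.* (3) 9:99–146, 1883.

[16] I. Arab, M. Hadjikyriakou and P. E. Oliveira. On a conjecture about the comparability of parallel systems with respect to convex transform order. arXiv:1901.03238, 2019.

[17] C. J. Norstrøm. A sufficient condition for a unique nonnegative internal rate of return. *J. Financial and Quantitative Analysis* 7(3), 1972.

# Appendix

## A Limitations

1. The condition $c_{k_1},c_{k_2}\ne0$ in Theorem B.1 is not written in [5], but the proof there uses it to cancel the label components. It cannot be dropped. If $c_{k_2}=0$, the ratio in the conclusion is $0/0$. If $c_{k_1}=0\neq c_{k_2}$, the models agree along $\mathbf v_{k_1}$ at all times, and (3) shows that the ratio tends to infinity as $t\to0$ with $s$ fixed.

2. For gradient flow, only the proof is ours. The statement belongs to [5], and the underlying inequality is classical (§4).

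3. Like the original theorem, our results concern linear models with squared loss and zero initialization. Theorem B.2 also requires a shared schedule with steps below $1/\lambda_{k_1}$.

## B Proofs of Theorems

### B.1 Gradient flow

**Theorem B.1.** *Let the teacher and student follow (2) from zero, with $T>0$. Let $\lambda_{k_1}>\lambda_{k_2}>0$ and $c_{k_1},c_{k_2}\neq0$. If $t,s>0$ satisfy $\beta_{k_1}(t)=\tilde\beta_{k_1}(s)$, then*
$$
0<\frac{\tilde\beta_{k_2}(s)}{\beta_{k_2}(t)}<1 .
$$

*Proof.* By (3), $\tilde\beta_k(s)=\frac{c_k}{\lambda_k}(1-e^{-\lambda_k s})(1-e^{-\lambda_k T})$ is symmetric in $s$ and $T$, and $\beta_k(t)$ involves neither. So we may assume $T\le s$. Substituting (3) into (4) gives
$$
\frac{\beta_k(t)-\tilde\beta_k(s)}{c_k\,e^{-\lambda_k s}}
=\int_0^T e^{-\lambda_k u}\,du-\int_t^T e^{\lambda_k(s-u)}\,du .
$$
At $k=k_1$ the two integrals are equal, so the second is positive and $t<T$. Lowering the eigenvalue to $\lambda_{k_2}$ strictly increases the first integral. It decreases the second, because $s-u\ge0$ on $[t,T]$. Hence $\beta_{k_2}(t)/c_{k_2}>\tilde\beta_{k_2}(s)/c_{k_2}>0$. ∎

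### B.2 Gradient descent with a learning-rate schedule

This extension is not needed for Theorem B.1.

**Theorem B.2.** *Let $\lambda_{k_1}>\lambda_{k_2}>0$ and $c_{k_1},c_{k_2}\neq0$. Train both models from zero by GD on the losses of §2, with the same steps $\eta_0,\eta_1,\ldots\in(0,1/\lambda_{k_1})$. Let the positive integers $t,s,T$ count iterations. If $|\tilde\beta_{k_1}(s)|\le|\beta_{k_1}(t)|$, then*
$$
0<\frac{\tilde\beta_{k_2}(s)}{\beta_{k_2}(t)}<1 .
$$

*Proof.* For $k\in\{k_1,k_2\}$, put $r_k(u)=\prod_{i=0}^{u-1}(1-\eta_i\lambda_k)$. This sequence is positive and strictly decreasing, with $r_k(0)=1$. Step $i$ multiplies both $c_k-\lambda_k\beta_k$ and $\beta_k(T)-\tilde\beta_k$ by $1-\eta_i\lambda_k$. Therefore
$$
\beta_k(t)=c_k\sum_{u=0}^{t-1}\eta_u r_k(u)=\frac{c_k}{\lambda_k}\big(1-r_k(t)\big),
\qquad
\tilde\beta_k(s)=\big(1-r_k(s)\big)\beta_k(T).
$$
Both weights have the sign of $c_k$. The student's weight is again symmetric in $s$ and $T$, so assume $T\le s$.

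If $t\ge T$, then $|\tilde\beta_{k_2}(s)|<|\beta_{k_2}(T)|\le|\beta_{k_2}(t)|$, as required. If $t<T$, subtracting the lags gives
$$
\frac{\beta_k(t)-\tilde\beta_k(s)}{c_k\,r_k(s)}
=\sum_{u=0}^{T-1}\eta_u\prod_{i=0}^{u-1}(1-\eta_i\lambda_k)
-\sum_{u=t}^{T-1}\eta_u\prod_{i=u}^{s-1}(1-\eta_i\lambda_k)^{-1}.
$$
By hypothesis this is nonnegative at $k=k_1$. Lowering the eigenvalue increases every factor $1-\eta_i\lambda_k$, so the first sum does not decrease. The second sum strictly decreases, since it is a nonempty sum of nonempty products. The expression is therefore positive at $k=k_2$, which gives the claim. ∎
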